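\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tbar}{\overline{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Least Squares Proof of the Chi-Square Limit of\\
Adjusted Blockwise Empirical Likelihood\\ for Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted blockwise empirical likelihood of Wang and Polonik removes the
convex hull constraint for weakly dependent data, and their main theorem gives
its log ratio a $\chi^2$ limit. We give a simpler, self-contained proof under
the same assumptions. One regression of the constant $1$ on the block means
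bounds the log ratio from both sides in closed form. No Lagrange multiplier has
to be located or expanded, and the pseudo-observation is just one more row of
the regression. The case of estimated parameters is covered as well. The proof
shows that some partially overlapping blocks require an extra scale factor,
which we compute. The same bounds give a counterexample to the coverage error
rate $O(n^{-5/6})$ claimed for the high precision tuning parameter.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Adjusted empirical likelihood; Data
blocking; Least squares; Weak dependence; Wilks' theorem

\section{Introduction}

Empirical likelihood is calibrated by the $\chi^2$ limit of its log ratio (Owen,
1990). Kitamura (1997) carried this limit over to weakly dependent data by
working with block means. For independent data, Chen, Variyath and Abraham
(2008) added a pseudo-observation that keeps the ratio well defined at every
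parameter value. Wang and Polonik (2019), cited below as WP, combined the two
devices in the adjusted blockwise empirical likelihood (ABEL). Their main
result, Theorem 3.1 of WP, says that the $\chi^2$ limit survives for every
tuning parameter $a=o(n/M)$, where $M$ is the block length. Their proof follows
Owen's: it bounds the Lagrange multiplier, linearizes the equation that defines
it, and then expands the log ratio. The pseudo-observation is estimated
separately at each stage, and the estimates for the blocks are taken from
Kitamura (1997).

Several other routes to such limits are known. Hjort, McKeague and Van Keilegom
(2009) assume that the origin lies inside the convex hull, pass to the dual
problem, and compare its maximum with that of a quadratic. Peng and Schick
(2013, Lemma 5.2) obtain a deterministic quadratic approximation, but reach it
through existence and estimates of the multiplier. The closest work to ours is
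that of Namkoong (2026, Appendix A.1), who, following Duchi, Glynn and Namkoong
(2021), works directly with the weights. He uses explicit linear weights for an
upper bound and a convex conjugate for a lower bound. His result is asymptotic
and assumes that the sample covariance of the points estimates the variance of
their normalized sum, which fails for overlapping blocks.

Our proof uses the same primal and dual idea in a form that needs no
optimization theory. We regress the constant $1$ on the points. The residuals
give feasible weights, which are those of Euclidean likelihood (Owen, 1991), and
hence an upper bound. The fitted values give the lower bound, by
$\log y\le y-1$. The result is a finite sample inequality with a
\emph{relative} error, so overlap costs nothing, and the pseudo-observation
needs no separate expansion. The remaining estimates for the blocks are proved
here from classical facts about mixing sequences. No result on empirical
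likelihood is assumed.

The statement in WP needs one correction. It allows any gap $L\le M$ between the
starting points of the blocks, and for some gaps, such as $L=3M/4$, it is false.
We prove the correct limit for every $L\le M$. This contains the statement of WP
in all cases where that statement is true, including non-overlapping and fully
overlapping blocks.

Section \ref{sec:ls} states the least squares bound and Section \ref{sec:abel}
the limit theorems. Section \ref{sec:rate} shows that the higher order claim of
WP, their Theorem 4.1, fails for a Gaussian moving average. Section
\ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

\section{Empirical likelihood and a least squares bound}\label{sec:ls}

For points $z_1,\dots,z_N\in\mathbb{R}^q$, minus the log empirical likelihood
ratio for a zero mean is
\[
\ell(z_1,\dots,z_N)=\inf\Big\{-\sum_{i=1}^N\log w_i:\ w_i>0,\ \sum_{i=1}^N w_i=N,\
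\sum_{i=1}^N w_iz_i=0\Big\},
\]
with $\inf\emptyset=\infty$. The usual probabilities are $p_i=w_i/N$. Let
$s=\sum_i z_i$ and $H=\sum_i z_iz_i^\top$. When $H$ is invertible, put
\[
u_i=s^\top H^{-1}z_i,\qquad u^*=\max_i|u_i|,\qquad R=s^\top H^{-1}s .
\]
The $u_i$ are the fitted values in the least squares regression of $1$ on $z_i$.

\begin{lemma}\label{lem:ls}
If $H$ is invertible and $u^*\le 1/2$, then $\ell=\ell(z_1,\dots,z_N)$ satisfies
\begin{equation}\label{eq:sandwich}
\sum_{i=1}^N\log(1+u_i)\ \le\ \ell\ \le\ -\sum_{i=1}^N\log(1-u_i)-R,
\end{equation}
and consequently $|\ell-R/2|\le u^*R$.
\end{lemma}

\section{Adjusted blockwise empirical likelihood}\label{sec:abel}

Let $x_1,\dots,x_n$ be observations of a strictly stationary process, and let
$g(x;\theta)\in\mathbb{R}^q$ be an estimating function for
$\theta\in\Theta\subset\mathbb{R}^p$, where $q\ge p$. For integers
$1\le L\le M$ and $Q=\lfloor (n-M)/L\rfloor+1$, define
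\[
T_i(\theta)=\frac1M\sum_{k=1}^M g(x_{(i-1)L+k};\theta)\quad(i\le Q),\qquad
\Tbar(\theta)=\frac1Q\sum_{i=1}^Q T_i(\theta),\qquad
T_{Q+1}(\theta)=-a\Tbar(\theta),
\]
where $a>0$. With $\omega=QM/n$, the adjusted and unadjusted statistics are
\[
W(\theta)=\frac{2}{\omega}\,\ell\big(T_1(\theta),\dots,T_{Q+1}(\theta)\big),\qquad
W^0(\theta)=\frac{2}{\omega}\,\ell\big(T_1(\theta),\dots,T_{Q}(\theta)\big).
\]
In the notation of WP, $W(\theta)=-2\{n/(QM)\}ABELR_Q(\theta)$.

We use the assumptions of WP, which come from Kitamura (1997). Write
$g_t=g(x_t;\theta_0)$. The strong mixing coefficients $\alpha(k)$ of the process
satisfy, for some $c>1$,
\begin{equation}\label{eq:mix}
\sum_{k\ge1}\alpha(k)^{1-1/c}<\infty .
\end{equation}
\begin{enumerate}
\item[A.1] $\Theta$ is compact.
\item[A.2] $\E g(x_t;\theta)$ vanishes at $\theta_0$ and nowhere else.
\item[A.3] For some $\eta>0$, every $\theta\in\Theta$ has a neighborhood over
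which the supremum of $\|g(x_t;\cdot)\|^{2(1+\eta)}$ is integrable.
\item[A.4] For each $\theta$, almost surely $g(x_t;\cdot)$ is continuous at
$\theta$.
\item[A.5] $\theta_0$ lies in the interior of $\Theta$, and $g(x;\cdot)$ has two
continuous derivatives there.
\item[A.6] $\Var(n^{-1/2}\sum_{t\le n}g_t)$ tends to a positive definite matrix
$S$.
\item[A.7] $\E\|g_t\|^{2c}<\infty$. For some $\epsilon>0$ and some ball $\Gamma$
centered at $\theta_0$, the suprema over $\Gamma$ of $\|g\|^{2+\epsilon}$,
$\|\partial g/\partial\theta^\top\|^2$ and
$\|\partial^2g_j/\partial\theta\,\partial\theta^\top\|$, $j\le q$, are
integrable. The block length satisfies $M\to\infty$ and
$M=o(n^{1/2-1/(2+\epsilon)})$.
\item[A.8] $D=\E\,\partial g(x_t;\theta_0)/\partial\theta^\top$ has rank $p$.
\end{enumerate}

Finally, let $m=M/L$, let $f=m-\lfloor m\rfloor$, and put
\[
\kappa_n=1+\frac{f(1-f)}{m^2}\in[1,9/8].
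\]
Then $\kappa_n=1$ when $L$ divides $M$, and $\kappa_n\to1$ when $L=o(M)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:mix} and A.1--A.8, if $a=o(n/M)$, then
\[
W(\theta_0)/\kappa_n\to_d\chi^2_q .
\]
In particular, $W(\theta_0)\to_d\chi^2_q$ if and only if $\kappa_n\to1$.
\end{theorem}

Theorem 3.1 of WP asserts $W(\theta_0)\to_d\chi^2_q$ with no condition on
$\kappa_n$. To see why the factor is needed, take independent $N(\theta_0,1)$
data, $g=x-\theta$ and $L=3M/4$. Apart from end effects, two thirds of the
observations lie in one block and one third lie in two. So
$\sqrt n\,\Tbar(\theta_0)$ is normal with variance tending to
$(2/3+4/3)/(4/3)^2=9/8$, whereas the proof in WP takes this limit to be $S=1$.

Next, let $\Theta_{r,0}$ be the set of $\theta\in\Theta$ that agree with
$\theta_0$ in $r$ specified coordinates. Let $\hat\theta$ be the maximum
blockwise empirical likelihood estimator under this hypothesis, that is, a
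minimizer of $W^0$ over $\Theta_{r,0}$. The following is Theorem 3.2 of WP with
the same correction.

\begin{theorem}\label{thm:profile}
Under the conditions of Theorem \ref{thm:main},
$W(\hat\theta)/\kappa_n\to_d\chi^2_{q-p+r}$.
\end{theorem}

\section{Tuning parameter and coverage error rate}\label{sec:rate}

Theorem 4.1 of WP claims that $P\{W(\theta_0)\le x\}=P(\chi^2_q\le x)+O(n^{-5/6})$
for non-overlapping blocks with $M=O(n^{1/3})$, when $a$ is their high precision
tuning parameter. (We correct an evident sign misprint in their display.) That
claim cannot be proved as stated.

\begin{proposition}\label{prop:rate}
Let $x_t=\theta_0+e_t+e_{t-1}$ with independent standard normal $e_t$, and let
$g(x;\theta)=x-\theta$, $L=M$ and $n=M^3$. Let $F$ be the $\chi^2_1$
distribution function. If $a=O(M)$ is nonrandom, then for each $x>0$,
\begin{equation}\label{eq:cover}
P\{W(\theta_0)\le x\}=F(x)+xF'(x)\Big(\frac{2a}{M^2}-\frac1{2M}\Big)+o(1/M).
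\end{equation}
The high precision tuning parameter tends to $3/4$, so its coverage error is of
exact order $n^{-1/3}$.
\end{proposition}

This process is Gaussian and $1$-dependent, and its moving average coefficients
have a nonzero sum. It satisfies A.1--A.8 on a compact interval around
$\theta_0$, as well as the conditions of G\"otze and Hipp (1983) that WP impose.
WP also normalize $M\,\E T_i^2=1$ for notational convenience. We achieve this by
rescaling $g$ for each $M$, which does not change $W$. Their cumulant
calculation then takes $n\Var\Tbar$ to be $1$, while here it is
$1+1/(2M)+O(M^{-2})$. The discrepancy is the familiar $1/M$ bias of block
variance estimators (K\"unsch, 1989). By \eqref{eq:cover}, canceling it in this
example requires $a\sim M/4$.

\section{Conclusion}\label{sec:concl}

The $\chi^2$ limit of ABEL follows from one least squares inequality and three
estimates, for the mean, the second moment and the maximum of the block means.
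The condition $a=o(n/M)$ says that the pseudo-observation is a negligible row of
the regression. The scaling of WP is correct when $L$ divides $M$ or is much
smaller than $M$, and in general the statistic should be divided by $\kappa_n$.
Higher order accuracy needs a separate correction for the bias of the block
variance, which we do not develop here.

\section{Proofs}\label{sec:proofs}

We use two classical facts (Ibragimov and Linnik, 1971, Section 17.2 and Theorem
18.5.3).
\begin{enumerate}
\item[(F1)] If two random variables are bounded by $K$ and depend on
$\{x_t:t\le j\}$ and $\{x_t:t\ge j+k\}$ respectively, then their covariance is at
most $4K^2\alpha(k)$ in absolute value.
\item[(F2)] If \eqref{eq:mix} holds, $\E g_t=0$ and $\E\|g_t\|^{2c}<\infty$, then
the matrices $\gamma_h=\E g_0g_h^\top$ are absolutely summable,
$S=\sum_{h\in\mathbb Z}\gamma_h$, and $k^{-1/2}\sum_{t\le k}g_t\to_dN(0,S)$ as
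$k\to\infty$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
The definitions give
\[
\sum_i(1-u_i)z_i=0,\qquad \sum_iu_i=\sum_iu_i^2=R .
\]
In particular $R\le N/2$, and the weights $w_i=(1-u_i)/(1-R/N)$ are feasible.
Since $N\log(1-R/N)\le-R$, they give the upper bound. For any feasible weights
and any $\lambda$ with all $1+\lambda^\top z_i>0$, the inequality
$\log y\le y-1$ gives
\[
\sum_i\log\{w_i(1+\lambda^\top z_i)\}\le\sum_i\{w_i(1+\lambda^\top z_i)-1\}=0 .
\]
Therefore
\begin{equation}\label{eq:dual}
\ell\ge\sum_i\log(1+\lambda^\top z_i),
\end{equation}
and $\lambda=H^{-1}s$ gives the lower bound. Finally,
$|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, so both ends of
\eqref{eq:sandwich} are within $\sum_i|u_i|^3\le u^*R$ of $R/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the following functions of $\theta$, evaluated at $\theta_0$ unless
stated otherwise:
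\[
Z=\sqrt n\,\Tbar,\qquad V=\frac MQ\sum_{i=1}^QT_iT_i^\top,\qquad
\Delta=\frac M{\sqrt n}\max_{i\le Q}\|T_i\| .
\]
Note that $n-M<QL\le n$, so $\omega=m\{1+O(M/n)\}$ and $1/\omega$ is bounded.

\smallskip\noindent
\emph{Step 1: the regression.} At any point $\theta_n$, possibly random,
\begin{equation}\label{eq:reduce}
Z=O_p(1),\quad V\to_pS,\quad \Delta\to_p0
\qquad\Longrightarrow\qquad W=Z^\top S^{-1}Z+o_p(1).
\end{equation}
Indeed, put $b=aM/n\to0$. For the points $T_1,\dots,T_{Q+1}$ we have
$s=(Q/\sqrt n)\tilde Z$ and $H=(Q/M)\tilde V$, where
\[
\tilde Z=(1-b/\omega)Z=Z+o_p(1),\qquad
\tilde V=V+(b^2/\omega)ZZ^\top\to_pS .
\]
Hence $R/\omega=\tilde Z^\top\tilde V^{-1}\tilde Z$ and
$u^*\le\|\tilde V^{-1}\tilde Z\|\max(\Delta,\,b\|Z\|)\to_p0$. With probability
tending to one, Lemma \ref{lem:ls} gives $|W-R/\omega|\le2u^*R/\omega$, which
proves \eqref{eq:reduce}. Dropping the last point sets $b=0$, so
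\eqref{eq:reduce} also holds for $W^0$.

\smallskip\noindent
\emph{Step 2: $\Delta\to_p0$.} We have
$\max_i\|T_i\|^{2+\epsilon}\le\sum_{t\le n}\|g_t\|^{2+\epsilon}=O_p(n)$. So
$\Delta=O_p(Mn^{1/(2+\epsilon)-1/2})=o_p(1)$ by A.7.

\smallskip\noindent
\emph{Step 3: $V\to_pS$.} We truncate, in the manner of Carlstein (1986). The
vectors $Y_i=\sqrt M\,T_i$, $i\le Q$, are identically distributed. By (F2) and
A.6, $Y_1\to_dY\sim N(0,S)$ and $\E\|Y_1\|^2\to\E\|Y\|^2$. The function
$\phi(y)=yy^\top K/\max(K,\|y\|^2)$ is continuous and bounded by $K$. Put
$V_K=Q^{-1}\sum_i\phi(Y_i)$. Then
\[
\E\|V-V_K\|\le\E\|Y_1\|^2-\E\min(\|Y_1\|^2,K)\ \to\ \varepsilon_K:=\E(\|Y\|^2-K)_+ ,
\]
and $\E V_K\to\E\phi(Y)$, which is within $\varepsilon_K$ of $S$. For each $i$,
at most $5M/L$ indices $j$ satisfy $|i-j|L\le2M$, and all other blocks are more
than $M$ steps away from block $i$. By (F1), each entry of $V_K$ has variance at
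most $5K^2M/(QL)+4K^2\alpha(M)\to0$. Thus $\limsup\E\|V-S\|\le2\varepsilon_K$,
and we let $K\to\infty$.

\smallskip\noindent
\emph{Step 4: the limit of $Z$.} Let $N_t$ be the number of blocks containing
$t$, and let $\beta_t=N_t/\omega$. Then $Z=n^{-1/2}\sum_t\beta_tg_t$ and
$\sum_t\beta_t=n$. Since $N_t\le2m$, the $\beta_t$ are uniformly bounded. For
$M\le t\le n-M$, $N_t$ counts the multiples of $L$ in $\{t-M,\dots,t-1\}$. In
each period of length $L$ it equals $\lfloor m\rfloor+1$ a fraction $f$ of the
time and $\lfloor m\rfloor$ otherwise, so its mean square is $m^2+f(1-f)$. Hence
\begin{equation}\label{eq:beta}
\frac1n\sum_{t=1}^n\beta_t^2=\kappa_n+o(1).
\end{equation}
It follows that
\[
\E\Big\|Z-\frac1{\sqrt n}\sum_{t=1}^ng_t\Big\|^2
\le\Big(\sum_h|\tr\gamma_h|\Big)\frac1n\sum_{t=1}^n(\beta_t-1)^2
=O(\kappa_n-1)+o(1).
\]
If $\kappa_n\to1$, then (F2) gives $Z\to_dN(0,S)$, and \eqref{eq:reduce} gives
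$W(\theta_0)\to_d\chi^2_q$. This is the statement of WP.

\smallskip\noindent
\emph{The remaining gaps $L$.} Only when $\kappa_n\not\to1$ do we need a
weighted central limit theorem. We use the stationary case of Peligrad and Utev
(1997, Theorem 2.2(c)). Let $\xi_t$ be centered, strictly stationary and
nondegenerate, with $\E|\xi_t|^{2+\delta}<\infty$ and
$\sum_kk^{2/\delta}\alpha(k)<\infty$ for some $\delta>0$. If
$\sup_n\sum_ta_{nt}^2<\infty$, $\max_t|a_{nt}|\to0$ and
$\Var(\sum_{t\le n}a_{nt}\xi_t)=1$, then $\sum_{t\le n}a_{nt}\xi_t\to_dN(0,1)$.

Take $\delta=2c-2$. Since $\alpha$ is nonincreasing, \eqref{eq:mix} gives
$k\alpha(k)^{1-1/c}\to0$, and so $k^{2/\delta}\alpha(k)=O(\alpha(k)^{1-1/c})$ is
summable. The indicator of each block jumps twice, so
$\sum_t|\beta_{t+1}-\beta_t|\le2Q/\omega=2n/M$. With \eqref{eq:beta}, this gives
$n^{-1}\sum_t\beta_t\beta_{t+h}=\kappa_n+o(1)$ for each fixed $h$. By dominated
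convergence, $\Var Z=\kappa_nS+o(1)$. For $v\ne0$, apply the quoted theorem to
$\xi_t=v^\top g_t$ and $a_{nt}=\beta_t\{n\Var(v^\top Z)\}^{-1/2}$. The
Cram\'er--Wold device gives
\begin{equation}\label{eq:clt}
Z/\sqrt{\kappa_n}\to_dN(0,S),
\end{equation}
and \eqref{eq:reduce} gives $W(\theta_0)/\kappa_n\to_d\chi^2_q$. The last
assertion of the theorem follows by taking subsequences along which $\kappa_n$
converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
We locate $\hat\theta$ by inserting test vectors in \eqref{eq:dual}, a device of
Newey and Smith (2004). Take $\lambda=\tau Mn^{-1/2}Z/\|Z\|$ and use
$\log(1+u)\ge u-u^2$ for $|u|\le1/2$. At every $\theta$ this gives
\begin{equation}\label{eq:test}
\|Z\|\le\frac{W^0}{2\tau}+\tau\tr V
\qquad\text{whenever }\tau>0\text{ and }\tau\Delta\le1/2 ,
\end{equation}
the case $Z=0$ being trivial. Also, $W^0(\hat\theta)\le W^0(\theta_0)=O_p(1)$ by
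the previous proof.

For a function $\varphi(x)$, let $A_i\varphi$ be its mean over block $i$, and let
$\bar A\varphi=Q^{-1}\sum_iA_i\varphi$. Strong mixing implies ergodicity, so for
integrable $\varphi$,
\[
\E|\bar A\varphi-\E\varphi|\le\E|A_1\varphi-\E\varphi|\to0 .
\]
For square integrable $\varphi$ we also have
$Q^{-1}\sum_i(A_i\varphi)^2\le\bar A\varphi^2=O_p(1)$.

\smallskip\noindent
\emph{Consistency.} By A.1 and A.3, $G(x)=\sup_{\Theta}\|g(x;\theta)\|$ has a
finite moment of order greater than $2$, so $\max_{t\le n}G(x_t)=o_p(\sqrt n)$.
Hence $\Delta(\hat\theta)=o_p(M)$ and
$\tr V(\hat\theta)\le M\bar AG^2=O_p(M)$. With $\tau=1/M$, \eqref{eq:test} gives
$\Tbar(\hat\theta)=O_p(M/\sqrt n)=o_p(1)$.

By A.2, A.4 and dominated convergence, each $\theta\neq\theta_0$ has a
neighborhood $\mathcal N$ such that
$\varphi(x)=\sup_{\theta'\in\mathcal N}\|g(x;\theta')-g(x;\theta)\|$ satisfies
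$\E\varphi<\|\E g(x_t;\theta)\|$. Then
$\inf_{\mathcal N}\|\Tbar\|\ge\|\Tbar(\theta)\|-\bar A\varphi$, and the right
side has a positive limit in probability. Finitely many such neighborhoods cover
the part of $\Theta$ outside any open ball around $\theta_0$. Therefore
$\hat\theta\to_p\theta_0$.

\smallskip\noindent
\emph{Rate.} Let $\theta_n=\theta_0+h_n/\sqrt n\to_p\theta_0$. Step 2, applied to
$\sup_\Gamma\|g\|$, gives $\Delta(\theta_n)=o_p(1)$. Taylor's formula, the
derivative bounds in A.7 and the two facts about block means give
\begin{equation}\label{eq:local}
\begin{gathered}
Z(\theta_n)=Z(\theta_0)+Dh_n+o_p(1)\|h_n\|,\\
\frac MQ\sum_{i=1}^Q\|T_i(\theta_n)-T_i(\theta_0)\|^2=O_p(M/n)\|h_n\|^2 .
\end{gathered}
\end{equation}
For $\hat h=\sqrt n(\hat\theta-\theta_0)$ we have $M\|\hat h\|/n\to_p0$, so
$\tr V(\hat\theta)\le O_p(1)+o_p(1)\|\hat h\|$. Now \eqref{eq:test} with $\tau=1$
gives $\|D\hat h\|\le O_p(1)+o_p(1)\|\hat h\|$. By A.8, $\hat h=O_p(1)$.

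\smallskip\noindent
\emph{Limit.} Whenever $h_n=O_p(1)$, \eqref{eq:local} and the Cauchy--Schwarz
inequality give $V(\theta_n)\to_pS$. By \eqref{eq:reduce}, both $W(\theta_n)$ and
$W^0(\theta_n)$ then equal $\psi(h_n)+o_p(1)$, where
\[
\psi(h)=\|S^{-1/2}\{Z(\theta_0)+Dh\}\|^2 .
\]
Let $h^*$ minimize $\psi$ over the space $\mathcal H$ of vectors whose $r$
specified coordinates vanish. Then $h^*=O_p(1)$, and
$\theta^*=\theta_0+h^*/\sqrt n$ lies in $\Theta_{r,0}$ with probability tending
to one. Therefore
\[
\psi(h^*)\le\psi(\hat h)=W^0(\hat\theta)+o_p(1)\le W^0(\theta^*)+o_p(1)=\psi(h^*)+o_p(1).
\]
So $W(\hat\theta)=\psi(h^*)+o_p(1)=\|\Pi S^{-1/2}Z(\theta_0)\|^2+o_p(1)$, where
$\Pi$ projects onto the orthogonal complement of $S^{-1/2}D\mathcal H$. This
projection has rank $q-p+r$, and \eqref{eq:clt} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Here $Q=M^2$ and $\omega=1$. Rescaling the points does not change $\ell$, so we
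work with $Y_i=MT_i/\sqrt{4M-2}$, $i\le Q$. These are standard normal and
$1$-dependent, with $\Cov(Y_i,Y_{i+1})=1/(4M-2)$. Put
\[
\xi=Q^{-1/2}\sum_{i=1}^QY_i,\qquad
\sigma^2=\Var\xi=1+\frac1{2M}+O(1/Q),\qquad U=\frac1Q\sum_{i=1}^QY_i^2 .
\]
With $d_i=\Cov(Y_i,\xi)/\sigma^2=O(Q^{-1/2})$, the variable
$U'=Q^{-1}\sum_i(Y_i-d_i\xi)^2$ is independent of $\xi$, and
$Q(U'-U)=\xi^2\sum_id_i^2-2\xi\sum_id_iY_i$. Each of
\[
Y_1,\dots,Y_Q,\qquad \xi,\qquad Q(U'-U),\qquad \sqrt Q\,(U-1),\qquad
Q^{-1/2}\sum_{i=1}^QY_i^3
\]
has moments of every order bounded uniformly in $n$. For the last two, separate
odd and even $i$ to get sums of independent centered terms. By Markov's
inequality, outside an event of probability $O(1/Q)$ all these variables are at
most $B=Q^{1/100}$ in absolute value.

Outside that event, the extra point is $-a\xi/\sqrt Q=O(B)$, and
$s=\sqrt Q(1-a/Q)\xi$ and $H=QU'+O(B^2)$. Hence $s/H=O(B/\sqrt Q)$,
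$u^*=O(B^2/\sqrt Q)$ and
\[
R=\frac{(1-a/Q)^2\xi^2}{U'}+O(B^4/Q),\qquad
\sum_iu_i^3=O(B^4/Q),\qquad \sum_iu_i^4\le(u^*)^2R=O(B^6/Q).
\]
Both ends of \eqref{eq:sandwich} equal $R/2+\sum_iu_i^3/3+O(\sum_iu_i^4)$, so
\[
W(\theta_0)=(1-a/Q)^2\xi^2/U'+O(B^6/Q).
\]
Now $\E U'=1+O(1/Q)$ and $\E(U'-1)^2=O(1/Q)$. Independence and a second order
Taylor expansion at $U'=1$ give
\[
P(\xi^2/\sigma^2\le yU')=\E F(yU')=F(y)+O(1/Q),
\]
uniformly for $y$ in compact subsets of $(0,\infty)$. Take
$y=\{x\pm O(B^6/Q)\}/\{\sigma^2(1-a/Q)^2\}$. Since $B^6/Q=o(1/M)$, this proves
\eqref{eq:cover}.

It remains to evaluate the tuning parameter $a=Qa_{11}/(2n)$ defined by equations
(11)--(14) of WP, in their notation and with $T_i$ normalized to $Y_i/\sqrt M$.
All third order moments vanish by symmetry. The coefficients of
$\tilde\alpha^{11,11}$ add up to $-1+3/4+1/4=0$. What remains is
$a_{11}=2\tilde\alpha^{111,1}-\frac32\alpha^{1111}$, where
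\[
\alpha^{1111}=M\,\E Y_1^4=3M,\qquad
\tilde\alpha^{111,1}=\frac MQ\sum_{i,j}\E Y_i^3Y_j=3M\sigma^2 .
\]
Thus $a=3\sigma^2-9/4\to3/4$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.7pc}\setlength{\itemindent}{-1.7pc}%
\setlength{\itemsep}{0pt}}
\item Carlstein, E. (1986). The use of subseries values for estimating the
variance of a general statistic from a stationary sequence. \emph{Ann. Statist.}
14, 1171--1179.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical
likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
\item Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust
optimization: a generalized empirical likelihood approach. \emph{Math. Oper.
Res.} 46, 946--969.
\item G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly
dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.
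\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the
scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.
\item Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and
Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent
processes. \emph{Ann. Statist.} 25, 2084--2102.
\item K\"unsch, H. R. (1989). The jackknife and the bootstrap for general
stationary observations. \emph{Ann. Statist.} 17, 1217--1241.
\item Namkoong, H. (2026). Empirical likelihood for directionally differentiable
functionals. arXiv:2603.27743.
\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and
generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions.
\emph{Ann. Statist.} 18, 90--120.
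\item Owen, A. B. (1991). Empirical likelihood for linear models. \emph{Ann.
Statist.} 19, 1725--1747.
\item Peligrad, M. and Utev, S. (1997). Central limit theorem for linear
processes. \emph{Ann. Probab.} 25, 443--456.
\item Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness
of fit testing. \emph{Bernoulli} 19, 954--981.
\item Wang, G. and Polonik, W. (2019). Adjusted blockwise empirical likelihood
ratio confidence region with proper finite sample coverage accuracy for weakly
dependent data. arXiv:1912.07699. Title and numbering are those of the August
2021 version.
\end{list}

\end{document}
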